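# Learning Gaussian Vector Autoregressions with Limited Observations and without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector autoregression is a multivariate regression in which each outcome becomes the next feature. We study how long one trajectory must be to learn its $p\times p$ transition matrix $A$ when the learner chooses only $p_0\ge2$ coordinates to read at each time. We assume Gaussian innovations with well-conditioned covariance and spectral radius at most one, but no mixing, observability condition or control input. We give an algorithm that reaches error $\epsilon$ after $V(A)^{4/p_0}/\epsilon^2$ steps, up to polynomial factors, where $V(A)$ is the product of the singular values exceeding one. In particular, two readings per step learn every contraction in polynomial time. We also show that the exponential cost is necessary. Over systems with $\|A\|\le a$, for any fixed $a>1$, the minimax length is $\exp\{\Theta(p/p_0)\}/\epsilon^2$ up to polynomial factors, and the constant $4$ in our bound $a^{4p/p_0}$ is optimal as $a\to\infty$. Finally, serial dependence can help exponentially: reading one twentieth of the coordinates gives polynomial sample complexity on one trajectory, but not on independent pairs from the stationary law.

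## 1. Introduction

Many multivariate datasets are collected over time, and the task is to predict the next vector of measurements from the current one. The basic model is the vector autoregression $x_{t+1}=Ax_t+w_t$, also known as a linear dynamical system. When every coordinate is recorded and the noise is nondegenerate, least squares learns $A$ from a trajectory of polynomial length. This holds for every system with spectral radius at most one, even if it never mixes (Simchowitz et al., 2018; Tsiamis & Pappas, 2021).

Recording every coordinate is often too expensive. A weather service, for instance, must decide each day where to send a few instruments (Lorenz & Emanuel, 1998). Learning under such a budget is called *limited attribute observation* (LAO). It was introduced by Ben-David & Dichterman (1998) and developed for scalar regression by Cesa-Bianchi et al. (2011), Hazan & Koren (2012) and Bullins et al. (2016).

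Sun & Yi (2024) placed budgets on both the features and a multivariate outcome. They showed that two features and one outcome per example suffice for least squares with bounded, independent examples. They cite weather stations as a motivation and caution that their theory assumes independence.

In a time series, dependence is only part of the difficulty. The state can grow without bound, or be exponentially larger than the noise, even when $\|A\|\le2$. With complete data, least squares subtracts this large component. With limited data, it contaminates the few readings that the learner has. We determine how much this costs.

### 1.1. Related Works and Our Contributions

Autoregressions with randomly missing entries were studied by Loh & Wainwright (2012), Rao et al. (2017), Jalali & Willett (2018) and Dalle & De Castro (2022). These works reweight the sample covariances of a stable process, so their bounds deteriorate as the stationary variance grows. Ruwanpathirana et al. (2026) adapt this approach to structured matrices. Zhang et al. (2026) rotate sensors across multiple trajectories of a system with inputs. Bakshi et al. (2023) avoid mixing, using known inputs and fixed sensors with well-conditioned observability and controllability matrices.

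Two exponential lower bounds are closest to ours. Tsiamis & Pappas (2021) use degenerate noise, which leaves a direction almost unexcited. Bakshi et al. (2023) use a direction that the fixed sensors barely see, or that the inputs barely reach. In our setting the noise excites every direction, and the learner may read any coordinate.

*Table 1. Sample sizes in related settings. Here $\rho(A)$ is the spectral radius.*

| Work | Observations | Main condition | Sample size |
|---|---|---|---|
| Sun & Yi (2024) | chosen entries, independent pairs | bounded data | polynomial in the data bounds |
| Dalle & De Castro (2022) | random entries, one trajectory | $\lVert A\rVert<1$ | polynomial in $1/(1-\lVert A\rVert)$ |
| Tsiamis & Pappas (2021) | all entries, one trajectory | $\rho(A)\le1$, nondegenerate noise | polynomial |
| Bakshi et al. (2023) | fixed sensors, known inputs | $\rho(A)\le1$ | polynomial in condition numbers |
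| This paper | $p_0\ge2$ chosen entries, one trajectory | $\rho(A)\le1$, nondegenerate Gaussian noise | $V(A)^{4/p_0}\times$ polynomial |

Under the conditions of Section 2, our contributions are as follows.

- **An algorithm without mixing.** Its only nonpolynomial cost is $V(A)^{4/p_0}$, which equals one whenever $\|A\|\le1$ (Theorem 3.1).
- **A matching exponent.** For every fixed $a>1$, every adaptive learner needs $\exp\{\Omega(p/p_0)\}$ steps on some stationary system with $\|A\|\le a$. For large $a$ it needs $a^{(4-o(1))p/p_0-O(1)}$ steps (Theorem 4.1). Polynomial learning of this class is therefore possible exactly when $p_0=\Omega(p/\log p)$.
- **A benefit of dependence.** With $p_0=\lfloor p/20\rfloor$, one trajectory of polynomial length suffices for this class, whereas exponentially many independent pairs are necessary (Proposition 4.3).

Several ingredients have precedents. Log-determinant potentials are used in sensor selection for known systems (Shamaiah et al., 2010), and data-rate theorems balance volume growth against measurements (Nair & Evans, 2004). Cancelling a nuisance term by a linear combination appears in differencing estimators (Yatchew, 1997) and in prefiltering (Simchowitz et al., 2019; Bakshi et al., 2023). Our hard systems are amplifying chains, a counterpart of the attenuating chains of Tsiamis & Pappas (2021). Counting structured supports to avoid a logarithmic loss is an idea from model-based compressive sensing (Baraniuk et al., 2010).

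## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $[p]=\{1,\dots,p\}$, and $e_j$ for the $j$th standard basis vector. The data follow

$$x_{t+1}=Ax_t+w_t,\qquad t=0,1,\dots,\tag{1}$$

where the innovations $w_t\sim N(0,\Sigma)$ are independent of each other and of $x_0\in\mathbb R^p$. At each time $t<T$, the learner requests at most $p_0$ coordinates of $x_t$, chosen adaptively. Every reading, including a repeated one, carries an independent $N(0,\omega^2)$ error. Exact readings, $\omega=0$, are allowed.

The parameters $A,\Sigma,\omega$ are unknown. For known $a,\kappa,\Lambda_0\ge1$, we assume

$$\rho(A)\le1,\quad \|A\|\le a,\quad I\preceq\Sigma\preceq\kappa I,\quad \omega^2\le\kappa,\quad \mathbb E\|x_0\|^2\le\Lambda_0.\tag{2}$$

Our bounds depend on $\Lambda_0$ only through its logarithm. With $\sigma_i(A)$ denoting the singular values, define the *volume growth*

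$$V(A)=\prod_{i=1}^p\max\{1,\sigma_i(A)\}\le\min\left\{a^p,\ \exp\frac{\|A\|_F^2}{2e}\right\}.\tag{3}$$

The second bound follows from $\log s\le s^2/(2e)$.

The goal is an estimate with $\|\hat A-A\|_F\le\epsilon$. For a fresh feature $x$, the excess risk under half the squared loss is $\frac12\mathbb E\|(\hat A-A)x\|^2$, which is then at most $\frac12\epsilon^2\mathbb E\|x\|^2$. Under a stationary law it is at least $\frac12\|\hat A-A\|_F^2$, so our lower bounds also apply to this excess risk.

Let $T^*(p,p_0,a,\epsilon)$ be the least $T$ for which some learner attains the goal with probability at least $2/3$ on every system satisfying (2) with $\kappa=2$ and $\Lambda_0=(2a)^{4p}$. This value of $\Lambda_0$ lets our hard systems start in stationarity.

## 3. Algorithm for Nonexplosive Systems

### 3.1. Patterns and Differencing

A *pattern* is a list $\pi=(k_1,\dots,k_d)$ of coordinates. To read it in a block starting at time $t$ means to read coordinate $k_j$ at time $t+\lfloor(j-1)/p_0\rfloor$, for each $j$. This produces a vector $z\in\mathbb R^d$ and leaves a free reading at time $t+\ell$, where $\ell=\lfloor d/p_0\rfloor$.

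Suppose that the state at time $t+\ell$ is approximately an unknown linear function of $z$. Any $d+1$ blocks have linearly dependent vectors $z$. Combining the blocks with the weights of this dependence cancels the unknown function and leaves a small example that still obeys (1). If the combination is large in some coordinate, we append that coordinate to the pattern. A volume argument bounds the number of such extensions.

The weights depend on the data, so they could correlate the features with the noise. We control this bias by taking the $d+1$ blocks from widely separated parts of the trajectory.

Given $T$, a confidence parameter $\delta\in(0,1)$ and a bound $V\in[V(A),a^p]$, set

$$\Lambda=\frac{8T}{\delta}(\Lambda_0+\kappa pT)(3aT)^{2p},\qquad D=\lceil p\log\Lambda\rceil+3,\qquad n=\lfloor T/D^3\rfloor,$$

$$M=15\kappa pV^{2/p_0},\qquad \tau=\sqrt{pD^3M},\qquad R=6a^2\sqrt p\,\tau.$$

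**Algorithm 1** Differenced Moment Regression

**Initialize:** $\pi$ is the empty pattern.

**for** $d=0,\dots,D-3$ **do**

1. Put $\ell=\lfloor d/p_0\rfloor$. Divide the next $(d+1)n(\ell+3)$ steps into consecutive segments $r=0,\dots,d$. Divide each segment into blocks $b=1,\dots,n$ of length $\ell+3$, with starting times $t_{r,b}$.
2. For each $b$, draw $h_b,i_b,j_b,l_b$ independently and uniformly from $[p]$.
3. In block $(r,b)$, read $\pi$ to obtain $z_{r,b}$. Also take four *probes*: coordinate $h_b$ at time $t_{r,b}+\ell$, coordinates $i_b,j_b$ one step later, and coordinate $l_b$ two steps later.
4. For each $b$, compute from $z_{0,b},\dots,z_{d,b}$ alone a unit vector $\alpha_b$ with $\sum_r\alpha_{b,r}z_{r,b}=0$. Combine each probe across segments with these weights, obtaining scalars $\tilde u_b,\tilde X_b,\tilde X'_b,\tilde Y_b$, respectively.
5. **If** $|\tilde u_b|>2\tau$ for some $b$, append $h_b$ to $\pi$ for the first such $b$.
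6. **Otherwise**, clip $\tilde X_b,\tilde X'_b,\tilde Y_b$ to $[-R,R]$ and **return** $\hat A=\hat C\hat S^{-1}$, where
$$\hat S=\frac{p^2}{n}\sum_b\tilde X_b\tilde X'_b\,e_{i_b}e_{j_b}^{\mathsf T},\qquad \hat C=\frac{p^2}{n}\sum_b\tilde Y_b\tilde X'_b\,e_{l_b}e_{j_b}^{\mathsf T}.$$

**end for**

The output is zero if the loop ends or $\hat S$ is singular. The algorithm takes at most $p_0$ readings per step and at most $T$ steps. It uses $O(TD+p^3)$ arithmetic operations.

### 3.2. Error Bound

**Theorem 3.1.** *Assume (1), (2) and $2\le p_0\le p$. There is an absolute constant $C_0$ such that, whenever*

$$\epsilon_T\triangleq\frac{C_0a^5\kappa p^6D^6}{\delta}\cdot\frac{V^{2/p_0}}{\sqrt T}\le1,$$

*Algorithm 1 satisfies $\|\hat A-A\|_F\le\epsilon_T$ with probability at least $1-\delta$. Consequently, error $\epsilon\in(0,1)$ is attained with*

$$T=\operatorname{poly}\left(p,a,\kappa,\log\Lambda_0,\frac1\delta,\log\frac1\epsilon\right)\frac{V^{4/p_0}}{\epsilon^2}.\tag{4}$$

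For $\|A\|\le1$ we may take $V=1$, so two readings per step give a polynomial-time algorithm. This includes random walks and orthogonal dynamics, which have no stationary law. The same conclusion holds when a bounded number of singular values exceed one, with $a$ polynomial in $p$.

## 4. Lower Bounds

### 4.1. A Single Trajectory

**Theorem 4.1.** *Let $p,p_0\ge1$ and $0<\epsilon\le1/100$.*

*(a). For every $a>1$ there are $c,c'>0$, depending only on $a$, such that*

$$T^*(p,p_0,a,\epsilon)\ge c'\exp(cp/p_0)/\epsilon^2.$$

*(b). For every $\gamma\in(0,1)$ there is $a_0$, depending only on $\gamma$, such that for all $a\ge a_0$,*

$$T^*(p,p_0,a,\epsilon)\ge\frac{a^{(4-\gamma)p/p_0-12}}{729\,\epsilon^2}.$$

*Both bounds hold for stationary Gaussian systems with known $\Sigma$, exact readings and operator-norm error. They remain valid if the learner may visit the times in any order.*

The next corollary combines the two theorems. Its last part concerns the ridge-like constraint used by Sun & Yi (2024).

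**Corollary 4.2.** *Fix $\epsilon\le1/100$ and let $2\le p_0\le p$.*

*(a). For fixed $a>1$, $T^*$ is polynomial in $p$ if and only if $p_0=\Omega(p/\log p)$.*

*(b). For fixed $a\ge a_0(\gamma)$ and $p_0=o(p/\log p)$, as $p\to\infty$,*

$$4-\gamma-o(1)\le\frac{\log T^*}{(p/p_0)\log a}\le4+o(1).$$

*(c). Let $2\le B\le\sqrt p$, take $a=B$, and add the constraint $\|A\|_F\le B$. The minimax length lies between $c'\exp(cB^2/p_0)$ and $\operatorname{poly}(p)\exp\{2B^2/(ep_0)\}$, for absolute $c,c'>0$.*

### 4.2. Independent Pairs and Single Readings

One might try to obtain Theorem 3.1 by thinning the trajectory into nearly independent pairs and applying an LAO algorithm. The following result rules this out.

**Proposition 4.3.** *Fix $a>1$. There is $c>0$ such that the following holds for all large $p$, all $p_0\le p/20$ and all $\epsilon\le1/100$. Suppose the learner receives independent copies of a stationary pair $(x_0,x_1)$ and reads $p_0$ coordinates of each vector. Attaining error $\epsilon$ with probability $2/3$ on all stationary systems in the class defining $T^*$ requires at least $e^{cp}/\epsilon^2$ pairs.*

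For $p_0=\lfloor p/20\rfloor$, the factor $a^{4p/p_0}$ is bounded, so (4) is polynomial. Earlier readings reveal the part of the present state that the learner cannot afford to read, and independent sampling discards them.

The condition $p_0\ge2$ is also necessary. This is the analogue of the one-attribute obstruction of Bullins et al. (2016).

**Proposition 4.4.** *If $p\ge3$, $a\ge1$ and $\epsilon<1/4$, then $T^*(p,1,a,\epsilon)=\infty$.*

## 5. Discussion

For nonexplosive Gaussian autoregressions, the worst-case cost of limited observation is governed by volume growth per reading. Contractions may never mix, yet they are learnable in polynomial time. The hard systems have spectral radius at most $0.03$, yet they require exponentially long trajectories when $p_0$ is small.

The results have several limits. The polynomial in (4) has high degree, and the earlier estimators have much better bounds for strictly contractive systems. We report no experiments. The algorithm chooses its readings, so it does not cover passively missing data, and its analysis uses Gaussian innovations. For $a$ close to one, we determine the order of the exponent but not its constant.

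# Supplementary Material

Section A.1 proves the upper bound and Section A.2 proves the lower bounds. The lemmas stated there are proved in Section A.3.

## A. Technical Proofs

### A.1. Proof of Theorem 3.1

We first bound the powers of $A$, as in Tsiamis & Pappas (2021). The Schur form of $A$ is a diagonal matrix of norm at most one plus a strictly triangular matrix of norm at most $2a$. Any product containing $p$ strictly triangular factors vanishes. Hence, for $t\le T$,

$$\|A^t\|\le\sum_{j<p}\binom tj(2a)^j\le(3aT)^p.$$

It follows that $\mathbb E\|x_t\|^2\le\delta\Lambda/(8T)$ and that

$$\Gamma_t\triangleq\sum_{j<t}A^j\Sigma(A^j)^{\mathsf T}\preceq\Lambda I.$$

Let $\mathcal E$ be the event that, for all $t<T$, we have $\|x_t\|^2\le\Lambda$, and every coordinate of $\Sigma^{-1/2}w_t$ and every standardized reading error has square at most $D$. There are at most $2pT$ such Gaussian variables, and $D\ge2\log(32pT/\delta)$. Markov's inequality and the Gaussian tail bound give $\mathbb P(\mathcal E)\ge1-\delta/4$.

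For the analysis, consider a *reference block* that follows (1) from the initial law $N(0,\Lambda I)$. Let $P_\pi$ be the conditional covariance of its state at offset $\ell$, given the readings of $\pi$. Call $\pi=(k_1,\dots,k_d)$ *productive* if

$$\big(P_{(k_1,\dots,k_{j-1})}\big)_{k_jk_j}>M\quad\text{for every }j\le d.$$

**Lemma A.1.** *A productive pattern has length at most $p\log\Lambda$.*

Call each iteration of the algorithm a *stage*. Within a stage, define the unobserved vectors

$$(u_b,X_b,Y_b)=\sum_r\alpha_{b,r}\big(x_{t_{r,b}+\ell},\ x_{t_{r,b}+\ell+1},\ x_{t_{r,b}+\ell+2}\big).$$

Then $X_b=Au_b+\bar w_b$ and $Y_b=AX_b+\bar w'_b$, where $\bar w_b,\bar w'_b$ are the same combinations of innovations. The four combined probes equal $u_{b,h_b},X_{b,i_b},X_{b,j_b},Y_{b,l_b}$ plus combined reading errors. Call $b$ *tame* if $\|u_b\|_\infty\le3\tau$, and let $\chi_b$ be the indicator of this event.

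**Lemma A.2.** *On $\mathcal E$, in every stage and for all $b$ and $i$, we have $u_{b,i}^2\le pD^3(P_\pi)_{ii}$. Moreover, $\bar w_b$, $\bar w'_b$ and the combined reading errors have norm at most $\tau$.*

**Lemma A.3.** *In a given stage, define*

$$Z_1=\Big\|\frac1n\sum_b\chi_b\bar w_b(Au_b)^{\mathsf T}\Big\|_F,\qquad Z_2=\Big\|\frac1n\sum_b\chi_b\mathbf 1\{\|X_b\|\le R\}\bar w'_bX_b^{\mathsf T}\Big\|_F,$$

$$Z_3=\Big\{\frac12-\lambda_{\min}\Big(\frac1n\sum_b\bar w_b\bar w_b^{\mathsf T}\Big)\Big\}_+.$$

*Conditionally on the history before the stage, $\mathbb E(Z_1+Z_2+Z_3)\le10R^2/\sqrt n$.*

*Proof of Theorem 3.1.* For large $C_0$, the assumption $\epsilon_T\le1$ implies $T\ge D^3$, so $n\ge T/(2D^3)$.

**Termination.** On $\mathcal E$, if $|\tilde u_b|>2\tau$, Lemma A.2 gives $|u_{b,h_b}|>\tau$ and hence $(P_\pi)_{h_bh_b}>M$. Every extension therefore keeps the pattern productive. By Lemma A.1, the algorithm reaches Line 6 in some stage.

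**Few indices are not tame.** Fix a stage that is reached. Let $\mathcal G$ be generated by the whole trajectory, the earlier stages, and the pattern readings of this stage. The vectors $\alpha_b,u_b,X_b,Y_b$ are $\mathcal G$-measurable. Given $\mathcal G$, the probe indices are independent and uniform, and the combined reading errors are independent $N(0,\omega^2)$ variables, independent of the indices.

If $b$ is not tame, then $|u_{b,h_b}|>3\tau$ with conditional probability at least $1/p$. On $\mathcal E$, this triggers Line 5. Thus the probability that $\mathcal E$ holds and the stage returns with more than $pD$ indices that are not tame is at most

$$(1-1/p)^{pD}\le e^{-D}\le\delta/(8D).\tag{5}$$

**Sampling error.** Put

$$S=\frac1n\sum_b\chi_bX_bX_b^{\mathsf T},\qquad C=\frac1n\sum_b\chi_bY_bX_b^{\mathsf T}.$$

Let $\hat S^\circ,\hat C^\circ$ be the sums in Line 6, restricted to tame indices and computed without clipping. Given $\mathcal G$, they are averages of independent terms and have means $S$ and $C$.

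Let $\mathcal H\in\mathcal G$ be the event that $\|X_b\|,\|Y_b\|\le R$ for all tame $b$. On $\mathcal H$, each term has conditional mean squared Frobenius norm at most $p^2(R^2+p\omega^2)^2\le4p^2R^4$. Therefore

$$Z_4\triangleq\mathbf 1_{\mathcal H}\big(\|\hat S^\circ-S\|_F+\|\hat C^\circ-C\|_F\big)\quad\text{satisfies}\quad\mathbb EZ_4\le4pR^2/\sqrt n.$$

By Lemma A.3 and Markov's inequality, except with probability $\delta/(8D)$,

$$Z\triangleq Z_1+Z_2+Z_3+Z_4\le\frac{72pDR^2}{\delta\sqrt n}.\tag{6}$$

**The returned estimate.** There are at most $D$ stages. With probability at least $1-\delta$, the event $\mathcal E$ holds, and the returning stage satisfies (6) and has at most $pD$ indices that are not tame. We work on this event.

For tame $b$, Lemma A.2 gives $\|X_b\|,\|Y_b\|\le5a^2\sqrt p\,\tau$. Hence $\mathcal H$ holds and no probe of a tame index is clipped. The other indices contribute at most $p^3DR^2/n$ to either $\hat S$ or $\hat C$ in Frobenius norm. With $\Delta=40p^3DR^2/(\delta\sqrt n)$, we obtain

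$$\|\hat S-S\|_F\le\Delta,\qquad\|\hat C-C\|_F\le\Delta,\qquad\|C-AS\|_F=Z_2\le\Delta.$$

Expand $X_b=Au_b+\bar w_b$ in $S$ and discard the positive semidefinite terms $Au_b(Au_b)^{\mathsf T}$. This gives

$$\lambda_{\min}(S)\ge\frac12-Z_3-\frac{pD\tau^2}{n}-2Z_1\ge\frac12-\Delta.$$

Substituting the values of $R$ and $n$ shows that $12a\Delta\le\epsilon_T\le1$ for large $C_0$. In particular, $\|\hat S^{-1}\|\le4$. Finally,

$$\hat A-A=\{(\hat C-C)+(C-AS)+A(S-\hat S)\}\hat S^{-1},$$

so $\|\hat A-A\|_F\le4(2+a)\Delta\le\epsilon_T$. The bound (4) follows because $D=O\{p^2\log(2aT\kappa\Lambda_0/\delta)\}$ and $\log V\le p\log a$. □

### A.2. Proofs of Theorem 4.1, Corollary 4.2 and Propositions 4.3 and 4.4

Call an array $c=(c_t)$ *admissible* if each $c_t$ has at most $p_0$ nonzero entries. We use the same word for its support.

**Lemma A.4.** *Let $(x_t)$ be a finite centered Gaussian array. Suppose a learner reads at most $p_0$ entries of each $x_t$ exactly, adaptively and in any order.*

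*(a). The law of its output depends only on the restrictions of the covariance to admissible sets.*

*(b). Let $K_0,K_1$ be two covariances with $\|K_1-K_0\|\le1/2$. Suppose $c^{\mathsf T}K_0c\ge\mu\|c\|^2$ for all admissible $c$, where $\mu\ge1$. Then the two output laws have total variation distance at most $\|K_1-K_0\|_F/(2\mu)$.*

We therefore seek a system in which every admissible combination of readings has a very large variance. The next lemma supplies its coordinates.

Fix $\eta\in(0,1/2]$, $\sigma\in(0,1/50]$ and positive integers $J,L$. Put

$$m=\lfloor(1+2\eta)Jp_0\rfloor,\qquad\varrho=\Big(\frac{\sigma}{480J^2}\Big)^{2/\eta},\qquad\theta=\Big(\frac{\varrho}{96}\Big)^{2/\eta}.$$

Index $\mathbb R^{JmL}$ by a *phase* $0\le i<J$, a *chain* $h\in[m]$ and a *level* $0\le r<L$. Write $v_{i,r}\in\mathbb R^m$ for the entries with a given phase and level. The $L$ entries with a given phase and chain form a *cluster*.

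Let $H$ be the adjacency matrix of the path on $\{0,\dots,L-1\}$. Let $O$ be an orthogonal matrix whose columns are eigenvectors of $H$, and let $\mathcal O$ be the orthogonal map that applies $O$ to every cluster.

**Lemma A.5.** *There are $m\times m$ matrices $G_{i,r}$, with $\|G_{i,r}\|\le5\sigma(r+1)$, for which the map*

$$\Phi v=\sum_iv_{i,0}+\sum_{i,r}G_{i,r}v_{i,r}$$

*has the following property. If $c\in\mathbb R^{JmL}$ has at most $Jp_0$ nonzero entries and $v_{i,r}=\theta^r(\mathcal Oc)_{i,r}$, then $\|\Phi v\|\ge\varrho\|v\|/2$.*

*Proof of Theorem 4.1.* Suppose $\beta>1$ satisfies

$$\beta\,\frac{1+6\sigma}{1-6\sigma}\le a,\qquad\beta^{\eta J}\ge\frac{8\sqrt J}{\varrho\theta}.\tag{7}$$

We will prove that

$$T^*\ge\frac{\beta^{4\nu}}{729\,\epsilon^2},\qquad\text{where }\ \nu=\frac{(1-\eta)p}{(1+2\eta)Jp_0}-3J.\tag{8}$$

Assume first that $\nu>0$, and set $L=\lfloor p/(Jm)\rfloor\ge2$. We work in dimension $JmL$. Any remaining coordinates are independent standard white noise, which the learner can simulate and which we ignore.

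**The two systems.** Identify $(i,r)$ with the *layer* $j=Jr+i$, and put $N=JL-2$. Let $\xi_t$ be the stationary process with layers $\xi_{t,j}\in\mathbb R^m$ satisfying

$$\xi_{t+1,j}=\beta\xi_{t,j+1}+\zeta_{t,j}\quad(j<N),\qquad\xi_{t+1,j}=\zeta_{t,j}\quad(j=N,N+1),\tag{9}$$

where the $\zeta_{t,j}$ are independent standard Gaussian vectors. Layer $N+1$ is disconnected from the others. This is hypothesis 0. Under hypothesis 1, one coordinate of layer $N+1$ is instead a stationary scalar autoregression with coefficient $3\epsilon$ and the same innovations.

Define $(U\xi)_{i,r}=\theta^rG_{i,r}^{\mathsf T}\xi_{i,0}$ and

$$x_t=F\xi_t,\qquad F=(1-6\sigma)^{-1}\mathcal O^{\mathsf T}(I+U).$$

Since $\|U\|\le\sum_r5\sigma(r+1)\theta^r\le6\sigma$, the singular values of $F$ lie between $1$ and $(1+6\sigma)/(1-6\sigma)<\sqrt2$. Thus $\Sigma=FF^{\mathsf T}$ lies between $I$ and $2I$.

Both transition matrices are conjugates by $F$ of matrices with norm at most $\beta$, so their norms are at most $a$. Their spectral radii are $0$ and $3\epsilon$. Their difference has eigenvalue $3\epsilon$, and hence norm at least $3\epsilon$. Also, $\mathbb E\|x_0\|^2\le2p^2a^{2p}\le(2a)^{4p}$. Both systems belong to the class.

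**Every admissible combination is noisy.** Work under hypothesis 0, and put $\psi_t=\zeta_{t-N-1,N}$. For $j\le N$, iterating (9) gives

$$\xi_{t,j}=\beta^{N-j}\psi_{t+j}+\text{terms independent of the sequence }\psi.\tag{10}$$

Let $c$ be admissible, extended by zero outside $0\le t<T$. Define

$$v_{t,i,r}=\beta^{-i}\theta^r(\mathcal Oc_{t-i})_{i,r}.$$

By (10), the coefficient of $\psi_t$ in $(1-6\sigma)\sum_s\langle c_s,x_s\rangle$ is

$$\phi_t=\beta^N\Big\{\Phi v_t+\sum_{r\ge1}(\beta^J\theta)^{-r}\sum_{i:\,Jr+i\le N}v_{t-Jr,i,r}\Big\}.$$

The vector whose phase-$i$ part is that of $\beta^{-i}c_{t-i}$, for each $i$, has at most $Jp_0$ nonzero entries. Thus Lemma A.5 applies to every $v_t$. Taking Euclidean norms over all $t\in\mathbb Z$ and using (7),

$$\|\phi\|\ge\beta^N\Big(\frac\varrho2-\frac{\sqrt J}{\beta^J\theta-1}\Big)\|v\|\ge\frac\varrho4\beta^N\|v\|.$$

Moreover, $\|v\|\ge\beta^{-(J-1)}\theta^{L-1}\|c\|$. By (7), both $\theta$ and $\varrho/4$ are at least $\beta^{-\eta J}$. Hence

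$$\|\phi\|\ge\beta^{(1-\eta)JL-2J}\|c\|\ge\beta^\nu\|c\|,$$

where the last step uses $L\ge p/\{(1+2\eta)J^2p_0\}-1$. The variance of $\sum_s\langle c_s,x_s\rangle$ is at least $\|\phi\|^2$. The variance condition of Lemma A.4(b) therefore holds with $\mu=\beta^{2\nu}$.

**Testing.** The two covariances satisfy $K_1-K_0=(\Theta-I_T)\otimes ff^{\mathsf T}$. Here $f$ is a column of $F$, and $\Theta$ is the covariance of $T$ terms of the scalar autoregression. The eigenvalues of $\Theta$ lie in the range of its spectral density, $[(1+3\epsilon)^{-2},(1-3\epsilon)^{-2}]$. Thus $\|\Theta-I_T\|\le9\epsilon$, and

$$\|K_1-K_0\|\le18\epsilon\le\tfrac12,\qquad\|K_1-K_0\|_F\le18\epsilon\sqrt T.\tag{11}$$

A successful learner distinguishes the hypotheses with probability $2/3$, so its output laws are at distance at least $1/3$. Lemma A.4(b) gives $9\epsilon\sqrt T/\mu\ge1/3$, which is (8).

If $\nu\le0$, apply this last argument to $A=0$ and $A=3\epsilon e_1e_1^{\mathsf T}$, with $\Sigma=I$ and $\mu=1$. This again proves (8).

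(a). Take $\eta=1/2$ and $\beta=\sqrt a$, and choose $\sigma$ to satisfy the first condition in (7). The right side of the second condition is polynomial in $J$, so that condition holds for some $J$ depending only on $a$. Then $4\nu=p/(Jp_0)-12J$.

(b). Take $J=1$, $\sigma=1/50$ and $\beta=a/2$. Choose $\eta$ with $4(1-\eta)/(1+2\eta)\ge4-\gamma/2$. For all $a$ large enough in terms of $\gamma$, (7) holds and $(a/2)^{4-\gamma/2}\ge a^{4-\gamma}$. The claim follows from (8). □

*Proof of Corollary 4.2.* Parts (a) and (b) follow from Theorem 4.1 and from (4) with $V=a^p$. For the upper bound in (c), use the second bound in (3). For the lower bound, apply Theorem 4.1(a) with $a=2$ in dimension $\lfloor B^2/4\rfloor$, and pad with white noise. The resulting matrices have Frobenius norm at most $B$. □

We use three standard facts below.

- **(F1)** An $m\times k$ standard Gaussian matrix has norm greater than $\sqrt m+\sqrt k+s$ with probability at most $e^{-s^2/2}$ (Davidson & Szarek, 2001).
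- **(F2)** The unit sphere of $\mathbb R^k$ has an $s$-net of size at most $(1+2/s)^k$, and also one of size at most $2k(1+2/s)^{k-1}$ (for the latter, see Rudelson & Vershynin, 2009, Proposition 2.1).
- **(F3)** If $g\sim N(g_0,s^2I_m)$, then $\mathbb P(\|g\|\le y)\le\{\sqrt e\,y/(s\sqrt m)\}^m$. This is the maximal density times a bound on the volume of the ball.

*Proof of Proposition 4.3.* Use the two hypotheses of (9) with scalar layers, $N=p-2$ and $\beta=\sqrt a$. Choose $\sigma$ as in Theorem 4.1(a). Let $F=(I+G)/(1-6\sigma)$, where $G$ has independent $N(0,\sigma^2/p)$ entries. By (F1), $\|G\|\le3\sigma$ with probability at least $1-e^{-p/2}$, and then both systems belong to the class.

For $p_0$-sparse vectors $c,c'$, put $u=(I+G)^{\mathsf T}c$ and $u'=(I+G)^{\mathsf T}c'$. By (10), the coefficient of $\psi_j$ in $(1-6\sigma)(\langle c,x_0\rangle+\langle c',x_1\rangle)$ is $\beta^{N-j}(u_j+\beta u'_{j-1})$ for $1\le j\le N$.

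Let $g$ collect $u_j+\beta u'_{j-1}$ over odd $j\le p/2$. It has at least $p/5$ entries, which involve disjoint pairs of columns of $G$. For a fixed unit vector $(c,\beta c')$, they are independent Gaussians of variance $\sigma^2/p$. When $\|G\|\le3\sigma$, the map $(c,\beta c')\mapsto g$ has norm at most $2$.

For $0<y<\sigma/8$, take a $y/2$-net of the unit sphere on each of the at most $4^p$ pairs of supports. By (F2) and (F3), some net point has $\|g\|\le2y$ with probability at most

$$4^p(5/y)^{p/10}(8y/\sigma)^{p/5}.$$

This is below $1/2$ for a small constant $y$ depending only on $a$. Hence some $G$ with $\|G\|\le3\sigma$ gives $\|g\|\ge y\|(c,\beta c')\|$ for all such $c,c'$.

Variances add over independent pairs, so Lemma A.4(b) applies with $\mu=y^2\beta^{p-4}$, which exceeds one for large $p$. With $T$ pairs, (11) holds with $2T$ in place of $T$. Thus $T\ge\mu^2/(1458\epsilon^2)$. □

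*Proof of Proposition 4.4.* Let the first two coordinates be white noise with variances $3/2$ and covariance $\pm1/2$. Let

$$x_{t+1,3}=(3x_{t,1}\mp x_{t,2})/4+w_{t,3}.$$

The innovation $w_{t,3}$ and all further coordinates are independent standard white noise. Both stationary systems satisfy (2) with $a=1$ and $\kappa=2$, and their matrices are at distance $1/2$.

Under either sign, $x_{t+1,3}$ has variance $7/4$ and covariances $(1,0)$ with $(x_{t,1},x_{t,2})$. All other covariances between different times vanish. By Lemma A.4(a), one reading per time cannot distinguish the systems. □

### A.3. Proofs of Lemmas A.1–A.5

*Proof of Lemma A.1.* Put $s=\kappa p$. We track $\det(sI+P)$ as the conditional covariance $P$ is updated in the reference block.

Reading coordinate $k$ replaces $P$ by $P'=P-Pe_ke_k^{\mathsf T}P/(P_{kk}+\omega^2)$. If $P_{kk}>M$, the matrix determinant lemma gives

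$$\frac{\det(sI+P')}{\det(sI+P)}=\frac{\omega^2+e_k^{\mathsf T}sP(sI+P)^{-1}e_k}{\omega^2+P_{kk}}\le\frac{2s}{M}\le e^{-2}V^{-2/p_0}.$$

A time step replaces $P$ by $APA^{\mathsf T}+\Sigma$. Let $Q$ be obtained from $(A^{\mathsf T}A)^{1/2}$ by raising every eigenvalue below one to one. Then $A^{\mathsf T}A\preceq Q^2$, $I\preceq Q^2$ and $\det Q=V(A)$. Therefore

$$\det(sI+APA^{\mathsf T})=\det(sI+P^{1/2}A^{\mathsf T}AP^{1/2})\le\det(sI+QPQ)\le V^2\det(sI+P).$$

Adding $\Sigma\preceq(s/p)I$ costs a further factor of at most $(1+1/p)^p\le e$.

A productive pattern of length $d$ involves $d$ readings and at most $d/p_0$ time steps. Hence

$$s^p\le\det(sI+P_\pi)\le(s+\Lambda)^p(e^{-2}V^{-2/p_0})^d(eV^2)^{d/p_0}\le(s+\Lambda)^pe^{-d}.$$

Thus $d\le p\log(1+\Lambda/s)\le p\log\Lambda$. □

*Proof of Lemma A.2.* In the reference block, write $\mathbb E(x_{\ell,i}\mid z)=f^{\mathsf T}z$. Let $g$ consist of the initial state divided by $\sqrt\Lambda$, the $\ell$ standardized innovations, and the $d$ standardized reading errors. The residual $x_{\ell,i}-f^{\mathsf T}z$ is a linear form in $g$. Since $g$ is standard Gaussian, the coefficient vector has squared norm $(P_\pi)_{ii}$.

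The same algebraic identity holds in every actual block, however the pattern was chosen. On $\mathcal E$, each block has $\|g\|^2\le1+(p\ell+d)D\le pD^2$, because $\ell\le d/2$ and $p\ge2$. Since $\sum_r\alpha_{b,r}z_{r,b}=0$,

$$u_{b,i}=\sum_r\alpha_{b,r}\big(x_{t_{r,b}+\ell,i}-f^{\mathsf T}z_{r,b}\big).$$

Cauchy–Schwarz gives $u_{b,i}^2\le(d+1)pD^2(P_\pi)_{ii}$, proving the first claim. It also bounds the squared norms of the combined innovations and errors by $(d+1)\kappa pD\le\tau^2$. □

*Proof of Lemma A.3.* The idea is to reveal the endpoints of all segments first and then run the segments in parallel. The endpoints carry little information about most innovations.

Let $N=n(\ell+3)$ be the segment length, and let $t_0,\dots,t_{d+1}$ be the segment boundaries. Let $\mathcal F_j$ be generated by:

- the history before the stage, and all probe indices and reading errors;
- the states $x_{t_0},\dots,x_{t_{d+1}}$;
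- the innovations $w_{t_r+i}$ for $0\le r\le d$ and $0\le i<j$.

Without changing $\mathcal F_j$, we may replace the states $x_{t_1},\dots,x_{t_{d+1}}$ in this list by

$$\zeta_{r,j}=\sum_{i=j}^{N-1}A^{N-1-i}w_{t_r+i},\qquad0\le r\le d.$$

Put $k=N-1-j$. Gaussian conditioning shows that, given $\mathcal F_j$, the vectors $w_{t_r+j}$ are independent Gaussians across $r$. Their means and their common, deterministic covariance are

$$\mu_{r,j}=\Sigma(A^k)^{\mathsf T}\Gamma_{k+1}^{-1}\zeta_{r,j},\qquad\Sigma_j=\Sigma-\Sigma(A^k)^{\mathsf T}\Gamma_{k+1}^{-1}A^k\Sigma.$$

Since $\Sigma^2\preceq\kappa\Sigma$,

$$\mathbb E\|\mu_{r,j}\|^2=\operatorname{tr}(\Sigma-\Sigma_j)\le\kappa\operatorname{tr}(I-\Gamma_{k+1}^{-1}\Gamma_k).$$

The last trace equals $p$ for $k=0$. For $k\ge1$ it is at most $\log\det\Gamma_{k+1}-\log\det\Gamma_k$, by $1-\lambda\le-\log\lambda$. The sum telescopes, and $I\preceq\Gamma_1\preceq\Gamma_N\preceq\Lambda I$ gives

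$$\sum_{j<N}\operatorname{tr}(\Sigma-\Sigma_j)\le\kappa(p+p\log\Lambda)\le2\kappa D.\tag{12}$$

Let $j(b)=(b-1)(\ell+3)+\ell$. The quantities $\alpha_b,u_b,\chi_b$ are $\mathcal F_{j(b)}$-measurable. Because $\alpha_b$ is a unit vector,

$$\bar w_b=\bar\mu_b+g_b,\qquad\bar\mu_b=\sum_r\alpha_{b,r}\mu_{r,j(b)},$$

where $g_b\sim N(0,\Sigma_{j(b)})$ is independent of $\mathcal F_{j(b)}$ and is $\mathcal F_{j(b)+1}$-measurable. In particular, the $g_b$ are mutually independent. By Cauchy–Schwarz and (12),

$$\mathbb E\sum_b\|\bar\mu_b\|^2\le2\kappa D^2.\tag{13}$$

The vector $\chi_bAu_b$ has norm at most $R$, and the terms $\chi_bg_b(Au_b)^{\mathsf T}$ are martingale differences. Using (13), $p\le D$ and $\kappa D^2\le R^2$, we obtain

$$\mathbb EZ_1\le R\sqrt{\kappa p/n}+R\sqrt{2\kappa D^2/n}\le3R^2/\sqrt n.$$

The same argument at offset $j(b)+1$, where $X_b$ is measurable, gives $\mathbb EZ_2\le3R^2/\sqrt n$.

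Finally, $\bar w_b\bar w_b^{\mathsf T}\succeq\frac12g_bg_b^{\mathsf T}-\bar\mu_b\bar\mu_b^{\mathsf T}$. With (12) and $\Sigma\succeq I$, this implies

$$Z_3\le\frac12\Big\|\frac1n\sum_b(g_bg_b^{\mathsf T}-\Sigma_{j(b)})\Big\|_F+\frac{\kappa D}{n}+\frac1n\sum_b\|\bar\mu_b\|^2.$$

Independence, $\mathbb E\|g_b\|^4\le3\kappa^2p^2$ and (13) give $\mathbb EZ_3\le\kappa p/\sqrt n+3\kappa D^2/n\le4R^2/\sqrt n$. □

*Proof of Lemma A.4.* By conditioning on its random seed, assume the learner is deterministic. We may also assume that it never repeats a query.

(a). For an ordered admissible list $\mathcal S$ of entries, let $B_{\mathcal S}$ be the set of answer vectors on which the learner asks exactly that list. For a measurable set $B$, the probability that it asks $\mathcal S$ and receives answers in $B$ is

$$\mathbb P(x_{\mathcal S}\in B\cap B_{\mathcal S}).\tag{14}$$

This depends only on the covariance restricted to $\mathcal S$.

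(b). Put $K'=K_0-\mu I$. This matrix need not be positive semidefinite, but its restriction $K'_{\mathcal S}$ to each admissible set is. The laws $N(0,K'_{\mathcal S})$ are consistent under marginalization.

Given an array $y$, answer each query $(t,i)$ with $y_{t,i}+g_{t,i}$. Here $g_{t,i}$ is drawn from its conditional law under $N(0,K'_{\mathcal S})$, given the earlier values of $g$, where $\mathcal S$ is the list of queries up to and including this one. By the chain rule, the probability of asking $\mathcal S$ and receiving answers in $B$ is the mass of $B\cap B_{\mathcal S}$ under $N(y_{\mathcal S},K'_{\mathcal S})$.

Now draw $y$ from $N(0,\mu I)$ or from $N(0,\mu I+K_1-K_0)$. Averaging over $y$ reproduces (14) under $K_0$ or $K_1$, respectively. Thus the distance between the output laws is at most the distance between these two laws of $y$.

Let $\lambda_i\in[-1/2,1/2]$ be the eigenvalues of $(K_1-K_0)/\mu$. The Kullback–Leibler divergence of the second law from the first is

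$$\frac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\frac12\sum_i\lambda_i^2.$$

Pinsker's inequality completes the proof. □

*Proof of Lemma A.5.* We show that $v$ lies close to one of a small number of coordinate subspaces, and then choose $\Phi$ to be well conditioned on all of them.

**A growth bound.** If $u\in\mathbb R^L$ is a combination of at most $s\le L$ columns of $O$, then

$$|u_r|\le4^{s+r}\max_{j<s}|u_j|\quad\text{for all }r.\tag{15}$$

We use induction on $s$. For $s=0$, we have $u=0$. For $s\ge1$, put $y=\max_{j<s}|u_j|$. For some eigenvalue $\lambda\in[-2,2]$ of $H$, the vector $u'=(H-\lambda I)u$ uses at most $s-1$ columns. Its entries are $u'_r=u_{r+1}+u_{r-1}-\lambda u_r$, with $u_{-1}=u_L=0$.

We have $|u'_j|\le4y$ for $j<s-1$, so the induction hypothesis gives $|u'_r|\le4^{s+r}y$. Starting from $|u_0|\le y$, induction on $r$ now gives

$$|u_{r+1}|\le|u'_r|+2|u_r|+|u_{r-1}|\le4^{s+r+1}y,$$

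which proves (15).

**Heads and tails.** If $c$ has $s$ nonzero entries in a cluster, call the levels $r<\lfloor(1+\eta)s\rfloor$ of that cluster its *head*, and the other levels its *tail*. Let $v'$ be the restriction of $v$ to the cluster. A tail level has $r\ge s$ and $r+1-s\ge\eta(r+1)/2$. Hence (15) gives

$$|v'_r|\le16^r\theta^{r+1-s}\|v'\|\le q^{r+1}\|v'\|,\qquad q\triangleq16\theta^{\eta/2}=\varrho/6.$$

Write $v=v^{\rm head}+v^{\rm tail}$. Summing squares over clusters shows that the level-$r$ part of $v^{\rm tail}$ has norm at most $q^{r+1}\|v\|$. Its level-zero part vanishes.

Put $K=\lfloor(1+\eta)Jp_0\rfloor\le m$. Call a set of indices a *staircase* if it has at most $K$ elements and meets every cluster in an initial set of levels. Then $v^{\rm head}$ is supported on a staircase. The number of staircases is at most

$$\binom{Jm+K}{K}\le\binom{(J+1)m}{m}\le(6J)^m.$$

**Choice of the matrices.** Draw all entries of the $G_{i,r}$ independently from $N(0,\sigma^2/(Jm))$, and put $G_r=[G_{0,r},\dots,G_{J-1,r}]$. By (F1), the following two statements hold together with probability at least

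$$1-\sum_{r\ge0}e^{-9(r+1)^2/2}-(6Je^{-9J/2})^m>0.9.$$

First, $\|G_r\|\le5\sigma(r+1)$ for every $r$. Second, the Gaussian part of $\Phi$ has norm at most $5\sigma$ on every staircase, so $\Phi$ has norm at most $2\sqrt J$ there.

On the unit sphere of each staircase, take a $\varrho/(2\sqrt J)$-net of size at most $2m(5\sqrt J/\varrho)^{K-1}$, using (F2). By (F3), a fixed unit vector has an image of norm at most $2\varrho$ with probability at most $(4\sqrt J\varrho/\sigma)^m$. Since $m-K+1\ge\eta Jp_0\ge\eta m/2$, the probability that this happens for some net point is at most

$$(6J)^m\cdot2m\Big(\frac{5\sqrt J}{\varrho}\Big)^{K-1}\Big(\frac{4\sqrt J\varrho}{\sigma}\Big)^m\le\Big(\frac{240J^2\varrho^{\eta/2}}{\sigma}\Big)^m\le\frac12.$$

Fix matrices that avoid all these exceptional events. Approximation by the nets gives $\|\Phi y\|\ge\varrho\|y\|$ for every $y$ supported on a staircase.

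For the tail, $\|v^{\rm tail}\|\le2q\|v\|$ and

$$\|\Phi v^{\rm tail}\|\le\sum_{r\ge1}5\sigma(r+1)q^{r+1}\|v\|\le q\|v\|.$$

Therefore $\|\Phi v\|\ge\{\varrho(1-2q)-q\}\|v\|\ge\varrho\|v\|/2$. □
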